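# Barycentric Rényi divergences of order larger than one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barycentric Rényi divergences of Mosonyi, Bunth and Vrana are generated from two quantum relative entropies by a variational formula. For orders $\alpha<1$ they inherit the data processing inequality from their generators. For $\alpha>1$ one weight is negative, and we ask whether data processing can hold at all. We work in finite dimension, with monotone and jointly convex generators.

We show that a monotone quantum Rényi divergence of order $\alpha>1$ with jointly convex $Q_\alpha$ is barycentric if and only if $Q_\alpha$ is increasing in its first argument. In particular, the sandwiched, the measured and the Fawzi–Fawzi Rényi divergences are barycentric. The first generator can be the Belavkin–Staszewski relative entropy or any geometric Umegaki relative entropy of weight $\gamma\in(0,1)$, while the second necessarily depends on $\alpha$. Every monotone barycentric Rényi divergence of order $\alpha>1$ lies between the measured and the Fawzi–Fawzi ones, and regularizes to the sandwiched one.

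If both generators are additive, data processing always fails. For such generators we determine exactly when the formula has the correct classical values. When the two generators coincide, this happens only for the Umegaki relative entropy. Finally, we compute the regularization on invertible inputs for a two-parameter family of additive generators. The results include all Rényi $(\alpha,z)$-divergences with $\alpha\le z<+\infty$.

## I. Introduction

For full-support probability distributions $\rho,\sigma$ on a finite set, the Rényi divergence of any order $\alpha\in(0,1)\cup(1,+\infty)$ can be recovered from the relative entropy as
$$
(\alpha-1)D_\alpha(\rho\|\sigma)=\max_\omega\{(\alpha-1)D(\omega\|\sigma)-\alpha D(\omega\|\rho)\},
$$
where $\omega$ runs over the probability distributions. Mosonyi, Bunth and Vrana [1] turned this identity into a definition. They replaced $D(\omega\|\rho)$ and $D(\omega\|\sigma)$ by quantum relative entropies $D^{q_0}(\omega\|\rho)$ and $D^{q_1}(\omega\|\sigma)$, and called the result a *barycentric Rényi divergence* $D_\alpha^{\mathrm b,\mathbf q}$. They also supplied new generators: the geometric relative entropies $D^{\mathrm{Um},\#_\gamma}$, which lie between the Umegaki relative entropy $D^{\mathrm{Um}}$ and the Belavkin–Staszewski relative entropy $D^{\max}$. Further additive and monotone relative entropies were found by Capel and Costa Rico [2], and Roy [3] has recently characterized all of them on invertible states.

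The range $\alpha<1$ is by now well understood. Monotone generators give monotone quantum Rényi divergences, and neither the sandwiched nor the measured Rényi divergence arises in this way [1]. Mosonyi [4] proved that for non-negative weights and monotone generators, the regularization on invertible inputs is always the log-Euclidean Rényi divergence.

For $\alpha>1$ the formula contains a difference of two relative entropies, and the available evidence is negative. The choice $D^{q_0}=D^{q_1}=D^{\mathrm{Um}}$ gives the log-Euclidean Rényi divergence, which violates data processing [5]. The choice $(D^{\mathrm{Um}},D^{\max})$ does not even have the correct classical values for large $\alpha$ [1, Sec. V D]. To our knowledge, no monotone example of finite order $\alpha>1$ has been given, and the following question has not been studied.

*Can a barycentric Rényi divergence of order $\alpha>1$ satisfy the data processing inequality, and if so, which Rényi divergences are obtained?*

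For monotone and jointly convex generators, we prove the following.

1. A monotone quantum Rényi $\alpha$-divergence with jointly convex $Q_\alpha$ is barycentric exactly when $Q_\alpha$ is increasing in its first argument (Theorem IV.1). This covers the sandwiched divergence $D_\alpha^*$ [6, 7], the measured divergence $D_\alpha^{\mathrm{meas}}$, and the divergence $D_\alpha^\#$ of Fawzi and Fawzi [8]. The second generator is constructed from the divergence to be represented. The first can always be $D^{\max}$, or $D^{\mathrm{Um},\#_\gamma}$ with any $\gamma\in(0,1)$.

2. Every monotone $D_\alpha^{\mathrm b,\mathbf q}$ lies between $D_\alpha^{\mathrm{meas}}$ and $D_\alpha^\#$, and regularizes to $D_\alpha^*$. Its two generators are different, and the second determines $\alpha$ (Theorem IV.4).

3. Two additive generators never give a monotone divergence (Theorem V.3). They give the correct classical values exactly when one explicit inequality holds between them (Theorem V.1). For equal generators this singles out $D^{\mathrm{Um}}$ (Corollary V.2).

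4. For additive generators, the regularization on invertible inputs does depend on the generators. It can be any Rényi $(\alpha,z)$-divergence with $\alpha\le z<+\infty$, including the sandwiched one. We also compute it for the single generators $D^{\max}$ and $D^{\mathrm{Um},\#_\gamma}$ (Theorem V.4 and Corollary V.5).

The main tool for the first result is a formula that expresses the max-relative entropy from a compact convex set as a maximal difference of two relative entropies (Theorem III.10). It implies that a compact non-commutative convex corner is determined by its Belavkin–Staszewski entropy. The commutative version of this statement is due to Csiszár, Körner, Lovász, Marton and Simonyi [9]. The entropy of non-commutative convex corners was studied in [10] using $D^{\mathrm{Um}}$, for which the statement fails (Remark III.11).

The paper is organized as follows. Section II fixes notation and recalls the known results that we use. Section III develops the necessary properties of quantum relative entropies. Section IV treats monotone barycentric Rényi divergences, and Section V treats additive generators. One proof is deferred to Appendix A.

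## II. Preliminaries

Throughout the paper,
$$
\alpha\in(1,+\infty),\qquad p:=\frac{\alpha-1}{\alpha}\in(0,1).
$$

### A. Operators and tensor powers

All Hilbert spaces are finite-dimensional, and $d:=\dim\mathcal H$. For a positive semi-definite (PSD) operator $A$, we write $A^0$ for its support projection, and take powers on the support. The set of states is $\mathcal S(\mathcal H)$, and $\mathcal S(A^0\mathcal H)$ consists of the states $\omega$ with $\omega^0\le A^0$. A unit vector $\psi$ in the argument of a divergence stands for $|\psi\rangle\langle\psi|$. Eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\dots$ are listed with multiplicity. Both the Shannon and the von Neumann entropy are denoted by $H$.

For a strictly positive vector $x$ and $\theta\in[0,1]$, the Gibbs variational principle reads
$$
\max_u\Big\{\theta H(u)+\sum_iu_i\log x_i\Big\}=\log\|x\|_{1/\theta},\tag{1}
$$
where $u$ runs over the probability vectors.

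The *absolutely continuous part* $\sigma_{\omega,\mathrm{ac}}$ is the largest $X$ with $0\le X\le\sigma$ and $X^0\le\omega^0$ [11]. For invertible $\sigma$ it is a Schur complement,
$$
\sigma_{\omega,\mathrm{ac}}=(\omega^0\sigma^{-1}\omega^0)^{-1}.\tag{2}
$$
For $\gamma\in(0,1)$, the Kubo–Ando mean is $\sigma\#_\gamma A:=\sigma^{1/2}(\sigma^{-1/2}A\sigma^{-1/2})^\gamma\sigma^{1/2}$, extended to PSD operators by decreasing limits. It is increasing in both arguments, and $\Phi(\sigma\#_\gamma A)\le\Phi(\sigma)\#_\gamma\Phi(A)$ for every positive map $\Phi$; see [1, App. A].

Let $\Pi_\mu$ be the projections of the Schur–Weyl decomposition of $\mathcal H^{\otimes n}$, indexed by the partitions $\mu$ of $n$ into at most $d$ parts. They commute with every permutation-invariant operator. Put $Z_n:=\sum_\mu\Pi_\mu/\operatorname{Tr}\Pi_\mu$. We use the following standard facts [12, 13], in which the polynomials depend only on $d$.

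- **(S1)** For $M>0$, we have $M^{\otimes n}\Pi_\mu\le\prod_i\lambda_i(M)^{\mu_i}\,\Pi_\mu$.
- **(S2)** If $\omega$ is a state and $\mu$ has distribution $\operatorname{Tr}\omega^{\otimes n}\Pi_\mu$, then $\mu/n\to(\lambda_i(\omega))_i$ in probability. Since $\log\operatorname{Tr}\Pi_\mu=nH(\mu/n)+O(\log n)$, it follows that $-\frac1n\operatorname{Tr}\omega^{\otimes n}\log Z_n\to H(\omega)$.
- **(S3)** We have $\operatorname{Tr}Z_n\le\mathrm{poly}(n)$, and every permutation-invariant $X\ge0$ satisfies $X\le\mathrm{poly}(n)(\operatorname{Tr}X)Z_n$.

### B. Relative entropies and Rényi divergences

As in [1, Sec. V], a *quantum relative entropy* is a function $D$ on pairs of PSD operators with the following properties. It is invariant under isometries, takes the classical value on commuting pairs, and is non-negative on states. The value $D(\tau\|\sigma)$ is finite if $\tau^0\le\sigma^0$, and $+\infty$ otherwise. Finally, it satisfies the scaling law
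$$
D(t\tau\|s\sigma)=tD(\tau\|\sigma)+t\log(t/s)\operatorname{Tr}\tau,\qquad t,s>0.
$$
In particular, $D(0\|\sigma)=0$, and $D(\omega\|I)=-H(\omega)$ for states $\omega$.

We call $D$ *monotone* if it does not increase under channels (completely positive trace-preserving maps), and *additive* if it is additive on tensor products of pairs of states. We call it *lower semi-continuous* if $D(\cdot\|\sigma)$ is lower semi-continuous on states for every invertible $\sigma$.

**Definition II.1.** Let $\mathcal R$ be the set of monotone and jointly convex quantum relative entropies. Let $\mathcal A$ be the set of monotone and additive ones.

We will see in Lemma III.2 that $\mathcal A\subseteq\mathcal R$. For $\omega^0\le\sigma^0$ and $\gamma\in(0,1)$, let
$$
D^{\mathrm{Um}}(\omega\|\sigma)=\operatorname{Tr}\omega(\log\omega-\log\sigma),\qquad
D^{\max}(\omega\|\sigma)=\operatorname{Tr}\omega\log(\omega^{1/2}\sigma^{-1}\omega^{1/2}),
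$$
$$
D^{\mathrm{Um},\#_\gamma}(\omega\|\sigma)=\frac1{1-\gamma}D^{\mathrm{Um}}(\omega\|\sigma\#_\gamma\omega).
$$
These are lower semi-continuous elements of $\mathcal A$ [1, Secs. III C and IV]. Monotonicity and the classical values alone imply $D^{\mathrm{meas}}\le D\le D^{\max}$, where $D^{\mathrm{meas}}$ is the measured relative entropy [14]. Every $D\in\mathcal A$ also satisfies $D\ge D^{\mathrm{Um}}$ [15].

A *quantum Rényi $\alpha$-divergence* has the form $D_\alpha^q(\rho\|\sigma)=\frac1{\alpha-1}\log\big(Q_\alpha^q(\rho\|\sigma)/\operatorname{Tr}\rho\big)$. Here $Q_\alpha^q$ is invariant under isometries, and on commuting pairs it equals the classical quantity $Q_\alpha(\rho\|\sigma)$, which is $\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$ if $\rho^0\le\sigma^0$ and $+\infty$ otherwise. We include the scaling law $Q_\alpha^q(t\rho\|s\sigma)=t^\alpha s^{1-\alpha}Q_\alpha^q(\rho\|\sigma)$ in the definition.

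The measured quantity $Q_\alpha^{\mathrm{meas}}$ is the supremum of $Q_\alpha$ over all measurements. For $\rho^0\le\sigma^0$, the other examples that we need are
$$
Q_{\alpha,z}(\rho\|\sigma)=\operatorname{Tr}\big(\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\rho^{\frac\alpha{2z}}\big)^z,\qquad
Q_\alpha^*(\rho\|\sigma)=Q_{\alpha,\alpha}(\rho\|\sigma)=\sum_i\lambda_i(\sigma^{-p}\rho)^\alpha,
$$
$$
Q_\alpha^\#(\rho\|\sigma)=\inf\{\operatorname{Tr}A:\ A\ge0,\ \rho\le\sigma\#_{1/\alpha}A\};
$$
see [6–8, 16]. The quantities $Q_\alpha^{\mathrm{meas}}$, $Q_\alpha^*$ and $Q_\alpha^\#$ are monotone and jointly convex. This is immediate for the first, and is proved in [17] and [8] for the other two.

The barycentric quantity generated by $(D^{q_0},D^{q_1})$ is
$$
Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma):=\sup_{\tau\ge0,\ \tau^0\le\rho^0}\big\{\operatorname{Tr}\tau+(\alpha-1)D^{q_1}(\tau\|\sigma)-\alpha D^{q_0}(\tau\|\rho)\big\}.\tag{3}
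$$
Optimizing over $\operatorname{Tr}\tau$ gives
$$
\log Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)=\sup_{\omega\in\mathcal S(\rho^0\mathcal H)}\big\{(\alpha-1)D^{q_1}(\omega\|\sigma)-\alpha D^{q_0}(\omega\|\rho)\big\}.\tag{4}
$$
This quantity is invariant under isometries and obeys the scaling law [1, Sec. V]. On commuting pairs it is at least $Q_\alpha$, as one sees by restricting to diagonal $\omega$, but it may be larger. It equals $+\infty$ when $\rho^0\not\le\sigma^0$. Otherwise we may restrict to the support of $\sigma$, so we will assume that $\sigma$ is invertible whenever convenient.

The *regularization* of $D_\alpha^{\mathrm b,\mathbf q}$ is $\overline D_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma):=\lim_n\frac1nD_\alpha^{\mathrm b,\mathbf q}(\rho^{\otimes n}\|\sigma^{\otimes n})$, whenever the limit exists.

## III. Monotone quantum relative entropies

### A. Elementary properties

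**Lemma III.1.** Let $D\in\mathcal R$.

(i) If $0\le A\le cB$ with $c>0$, then $D(\omega\|B)\le D(\omega\|A)+\log c$ for every state $\omega$. In particular, $|D(\omega\|\sigma)|\le\|\log\sigma\|_\infty+\log d$ for invertible $\sigma$.

(ii) If $D^{q_0}=D$, then $Q_\alpha^{\mathrm b,\mathbf q}$ is increasing in its first argument with respect to the PSD order.

(iii) If $D$ is lower semi-continuous, then $D(\cdot\|\sigma)$ is continuous on $\mathcal S(\mathcal H)$ for every invertible $\sigma$.

**Proof.** Joint convexity and homogeneity give $D(\omega\|A+X)\le D(\omega\|A)+D(0\|X)=D(\omega\|A)$ for $X\ge0$. With the scaling law this proves (i). Increasing $\rho$ therefore increases both the domain and the objective in (4), which proves (ii).

For (iii) we need upper semi-continuity. Let $\omega_n\to\omega$. After passing to a subsequence along which the eigenbases converge, there are unitaries $U_n\to I$ such that all $\omega_n':=U_n^*\omega_nU_n$ are diagonal in one eigenbasis of $\omega$. Since $\omega_n'\to\omega$, we can write $\omega_n'=(1-\varepsilon_n)\omega+\varepsilon_n\xi_n$ with states $\xi_n$ and $\varepsilon_n\to0$. By (i) and convexity,
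$$
D(\omega_n\|\sigma)=D(\omega_n'\|U_n^*\sigma U_n)\le D(\omega_n'\|\sigma)+o(1)\le D(\omega\|\sigma)+o(1).\qquad\square
$$

### B. Additive relative entropies

For invertible states, the next lemma is contained in [3]. We also need it for singular states, and give a direct proof in Appendix A.

**Lemma III.2.** Every $D\in\mathcal A$ is block additive: $D(\oplus_i\tau_i\|\oplus_i\sigma_i)=\sum_iD(\tau_i\|\sigma_i)$. Consequently, $\mathcal A\subseteq\mathcal R$.

Let $D\in\mathcal A$, let $\omega$ be a state, and let $Z=\sum_\mu z_\mu\Pi_\mu$ with all $z_\mu>0$. Block additivity and the scaling law give
$$
D(\omega^{\otimes n}\|Z\sigma^{\otimes n})=nD(\omega\|\sigma)-\operatorname{Tr}\omega^{\otimes n}\log Z.\tag{5}
$$
This allows us to sharpen Lemma III.1(i).

**Lemma III.3.** For $D\in\mathcal A$, a state $\omega$, and $A,B>0$,
$$
D(\omega\|A)-D(\omega\|B)\le\sum_i\lambda_i(\omega)\log\lambda_i(A^{-1}B).
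$$

**Proof.** Apply (S1) to $M=A^{-1/2}BA^{-1/2}$. It gives $B^{\otimes n}\le ZA^{\otimes n}$ with $z_\mu=\prod_i\lambda_i(M)^{\mu_i}$. By Lemma III.1(i) and (5),
$$
nD(\omega\|B)\ge nD(\omega\|A)-\sum_\mu(\operatorname{Tr}\omega^{\otimes n}\Pi_\mu)\sum_i\mu_i\log\lambda_i(M).
$$
Divide by $n$ and use (S2). $\square$

**Definition III.4.** For $D\in\mathcal A$ and $r\in(0,1]$, the *power transform* $D^{[r]}$ is defined for states $\omega$ by
$$
D^{[r]}(\omega\|\sigma)+H(\omega):=\frac1r\big[D(\omega\|\sigma^r)+H(\omega)\big],
$$
and is extended to other first arguments by the scaling law.

The transform preserves the pointwise order, fixes $D^{\mathrm{Um}}$, and satisfies $(D^{[r]})^{[s]}=D^{[rs]}$.

**Proposition III.5.** If $D\in\mathcal A$, then $D^{[r]}\in\mathcal A$ for every $r\in(0,1]$, and $D^{[r]}\to D^{\mathrm{Um}}$ pointwise as $r\searrow0$.

**Proof.** Isometric invariance, the classical values, the support condition, the scaling law and additivity are immediate. Non-negativity will follow from monotonicity, which we now prove for $r<1$. Since $\sigma^{\otimes n}\#_{1-r}Z_n=Z_n^{1-r}(\sigma^r)^{\otimes n}$, (5) and (S2) give
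$$
\lim_{n}\frac1nD(\omega^{\otimes n}\|\sigma^{\otimes n}\#_{1-r}Z_n)=D(\omega\|\sigma^r)+(1-r)H(\omega)=rD^{[r]}(\omega\|\sigma).\tag{6}
$$
Let $\Phi$ be a channel, and let $Z_n'$ be the analogue of $Z_n$ on its output space. The operator $\Phi^{\otimes n}(Z_n)$ is permutation-invariant, so (S3) gives
$$
\Phi^{\otimes n}(\sigma^{\otimes n}\#_{1-r}Z_n)\le\Phi(\sigma)^{\otimes n}\#_{1-r}\Phi^{\otimes n}(Z_n)\le\mathrm{poly}(n)\,\big(\Phi(\sigma)^{\otimes n}\#_{1-r}Z_n'\big).
$$
Monotonicity of $D^{[r]}$ now follows from that of $D$, by Lemma III.1(i) and (6).

For the limit, note that $D^{\mathrm{Um}}\le D^{[r]}\le(D^{\max})^{[r]}$. If $\omega^0\le\sigma^0$, the function
$$
r\mapsto\operatorname{Tr}\omega\log(\omega^{1/2}\sigma^{-r}\omega^{1/2})+H(\omega),
$$
computed on the support of $\omega$, vanishes at $r=0$ and has derivative $-\operatorname{Tr}\omega\log\sigma$ there. Hence $(D^{\max})^{[r]}\to D^{\mathrm{Um}}$. $\square$

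### C. Support-local relative entropies

**Definition III.6.** A quantum relative entropy $D$ is *support-local* if $D(\omega\|\sigma)=D(\omega\|\sigma_{\omega,\mathrm{ac}})$ for all $\omega,\sigma$.

The relative entropies $D^{\max}$ and $D^{\mathrm{Um},\#_\gamma}$ are support-local. This follows from (2) and from $\sigma\#_\gamma\omega=\sigma_{\omega,\mathrm{ac}}\#_\gamma\omega$; see [1, App. A] and [4, Lemma III.4].

Let $D$ be support-local, let $J:\mathbb C^k\to\mathcal H$ be an isometry, and let $\omega=JJ^*/k$. Then $\omega$ commutes with $\sigma_{\omega,\mathrm{ac}}$, so for invertible $\sigma$, (2) gives
$$
D(\omega\|\sigma)+H(\omega)=\frac1k\log\det(J^*\sigma^{-1}J).\tag{7}
$$
For additive relative entropies, the case $k=1$ of this identity already implies support-locality.

**Lemma III.7.** A relative entropy $D\in\mathcal A$ is support-local if and only if $D(\psi\|\sigma)=\log\langle\psi,\sigma^{-1}\psi\rangle$ for all unit vectors $\psi$ and all $\sigma>0$.

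**Proof.** Necessity is (7). For sufficiency, Lemma III.1(i) shows that we only need $D(\omega\|\sigma)\ge D(\omega\|\sigma_{\omega,\mathrm{ac}})$. We may assume that $\sigma$ is invertible and that $\omega$ is a singular state.

Write $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ with $\mathcal H_1=\operatorname{ran}\omega$. Let $\sigma'$ be $\sigma_{\omega,\mathrm{ac}}$ as an operator on $\mathcal H_1$, and let $T:=\sigma_{12}\sigma_{22}^{-1}$. Then $\sigma=(\sigma'\oplus0)+R$, where $R\ge0$ has range $\{T\eta+\eta:\eta\in\mathcal H_2\}$.

Let $e_0,e_1$ be the standard basis of $\mathbb C^2$. Choose $\delta>0$ with $\delta\|T\|_\infty\le1$, and put
$$
\phi:=e_0+\delta e_1,\qquad L:=(1+\delta^2)^{-1/2}(I-\delta^2T^*T)^{1/2}\quad\text{on }\mathcal H_2.
$$
The formula
$$
V(\xi+\eta):=\xi\otimes e_0+\delta\,T\eta\otimes e_1+L\eta\otimes\phi,\qquad\xi\in\mathcal H_1,\ \eta\in\mathcal H_2,
$$
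defines an isometry $V:\mathcal H\to\mathcal H\otimes\mathbb C^2$, because the three terms are orthogonal. Moreover, $V(T\eta+\eta)=(T\eta+L\eta)\otimes\phi$. Hence $VRV^*=R'\otimes|\phi\rangle\langle\phi|$ for some $R'\ge0$. For large enough $c>0$ we get
$$
V\omega V^*=\omega\otimes|e_0\rangle\langle e_0|,\qquad V\sigma V^*\le(\sigma'\oplus I)\otimes\kappa,\qquad\kappa:=|e_0\rangle\langle e_0|+c|\phi\rangle\langle\phi|.
$$
Since $e_0$ and $\phi$ are linearly independent, $\langle e_0,\kappa^{-1}e_0\rangle=1$. Thus $D(e_0\|\kappa)=0$ by assumption. Additivity and Lemma III.2 now give
$$
D(\omega\|\sigma)\ge D(\omega\|\sigma'\oplus I)+D(e_0\|\kappa)=D(\omega\|\sigma_{\omega,\mathrm{ac}}).\qquad\square
$$

The next proposition shows that every positive linear functional is tangent to $-D(\omega\|\cdot)$ at $\rho$ for a suitable $\omega$, up to normalization. For $D^{\mathrm{Um}}$, the related problem of finding the states with a prescribed closest point in a convex set is studied in [18].

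**Proposition III.8.** Let $D\in\mathcal R$ be support-local and lower semi-continuous. For any $\rho,Y\ge0$ with $\operatorname{Tr}Y\rho=1$, there is an $\omega\in\mathcal S(\rho^0\mathcal H)$ such that
$$
D(\omega\|C)\ge D(\omega\|\rho)-\log\operatorname{Tr}YC\qquad\text{for all }C\ge0.\tag{8}
$$

**Proof.** Assume first that $\rho$ is invertible. For a state $\xi$, define
$$
\omega_\xi:=\frac{\rho^{1/2}\xi\rho^{1/2}}{\operatorname{Tr}\rho\xi},\qquad f_\xi(X):=D(\omega_\xi\|\rho^{1/2}X\rho^{1/2}),\quad X>0.
$$
Let $G(\xi)$ be the set of self-adjoint $g$ such that
$$
f_\xi(X)\ge f_\xi(I)-\operatorname{Tr}g(X-I)\qquad\text{for all }X>0.\tag{9}
$$
The function $f_\xi$ is finite and convex, so $G(\xi)$ is non-empty and convex. The graph of $G$ is closed by Lemma III.1(iii).

Every $g\in G(\xi)$ is a state. Indeed, $g\ge0$ because $f_\xi$ is decreasing, and $\operatorname{Tr}g=1$ because $f_\xi(tI)=f_\xi(I)-\log t$.

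Moreover, $g^0\le\xi^0$. To see this, let $E:=I-\xi^0$ and $X:=I-E/2$, so that $X^{-1}=I+E$. Since $E\rho^{-1/2}\omega_\xi^0=0$, (2) shows that $\rho^{1/2}X\rho^{1/2}$ and $\rho$ have the same absolutely continuous part with respect to $\omega_\xi$. Support-locality gives $f_\xi(X)=f_\xi(I)$, and then (9) gives $\operatorname{Tr}gE\le0$.

Let $y:=\rho^{1/2}Y\rho^{1/2}$, which is a state. On $\mathcal S(\mathcal H)\times\mathcal S(\mathcal H)$, consider the set-valued map
$$
(\xi,g)\mapsto\Big(\operatorname*{argmax}_{\xi'\in\mathcal S(\mathcal H)}\operatorname{Tr}\xi'(y-g)\Big)\times G(\xi).
$$
Its domain is compact and convex, its graph is closed, and its values are non-empty and convex. By Kakutani's theorem [19], it has a fixed point $(\xi,g)$. Then $\xi$ is supported in the top eigenspace of $y-g$, and hence so is $g$. It follows that
$$
\operatorname{Tr}g(y-g)=\lambda_1(y-g)\ge\operatorname{Tr}y(y-g).
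$$
Thus $\operatorname{Tr}(y-g)^2\le0$, that is, $g=y$.

With $\omega:=\omega_\xi$, (9) becomes $D(\omega\|C)\ge D(\omega\|\rho)+1-\operatorname{Tr}YC$ for $C>0$. This extends to $C\ge0$, since $D(\omega\|C)\ge D(\omega\|C+\varepsilon I)$. Replacing $C$ by $tC$ and optimizing over $t>0$ gives (8).

For singular $\rho$, apply the above on $\operatorname{ran}\rho$, with $\rho^0Y\rho^0$ in place of $Y$. For the resulting $\omega$, the operators $C$ and $C_{\rho,\mathrm{ac}}$ have the same absolutely continuous part with respect to $\omega$. Hence
$$
D(\omega\|C)=D(\omega\|C_{\rho,\mathrm{ac}})\ge D(\omega\|\rho)-\log\operatorname{Tr}YC_{\rho,\mathrm{ac}}\ge D(\omega\|\rho)-\log\operatorname{Tr}YC.\qquad\square
$$

**Definition III.9.** For a non-empty set $\mathcal C$ of PSD operators, let
$$
D(\omega\|\mathcal C):=\inf_{C\in\mathcal C}D(\omega\|C),\qquad D_\infty^*(\rho\|\mathcal C):=\log\inf\{t>0:\ \rho\le tC\text{ for some }C\in\mathcal C\}.
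$$
A closed convex $\mathcal C$ is a *convex corner* if $0\le X\le C\in\mathcal C$ implies $X\in\mathcal C$.

**Theorem III.10.** Let $D\in\mathcal R$ be support-local and lower semi-continuous. For every non-empty compact convex set $\mathcal C$ of PSD operators and every non-zero $\rho\ge0$,
$$
D_\infty^*(\rho\|\mathcal C)=\max_{\omega\in\mathcal S(\rho^0\mathcal H)}\{D(\omega\|\mathcal C)-D(\omega\|\rho)\}.\tag{10}
$$
In particular, a compact convex corner $\mathcal C$ is determined by the function $D(\cdot\|\mathcal C)$.

**Proof.** The inequality $\ge$ follows from Lemma III.1(i). By convexity, $\mathcal C$ has an element of largest support. If this support does not contain that of $\rho$, both sides are $+\infty$. Otherwise we restrict to this support, and so assume that $\mathcal C$ contains an invertible operator.

The set $\{C-X:C\in\mathcal C,\ X\ge0\}$ is then a closed convex neighbourhood of $0$ among the self-adjoint operators. With $t:=\exp D_\infty^*(\rho\|\mathcal C)\in(0,+\infty)$, the operator $\rho/t$ lies on its boundary. A supporting hyperplane at this point gives a $Y\ge0$ with $\operatorname{Tr}Y\rho=1$ and $\operatorname{Tr}YC\le1/t$ for all $C\in\mathcal C$. The state from Proposition III.8 then satisfies $D(\omega\|\mathcal C)\ge D(\omega\|\rho)+\log t$.

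Finally, a non-zero $\rho\ge0$ belongs to a compact convex corner $\mathcal C$ exactly when $D_\infty^*(\rho\|\mathcal C)\le0$. $\square$

**Remark III.11.** Both assertions fail for $D^{\mathrm{Um}}$. Let $B=\operatorname{diag}(b_1,b_2)>0$ with $b_1\ne b_2$, and let $\ell>\sqrt{b_1b_2}$ be the logarithmic mean of $b_1$ and $b_2$. The matrix $X=\begin{pmatrix}b_1&\ell\\\ell&b_2\end{pmatrix}$ is not PSD, but the derivative of $\log$ at $B$ in the direction $X$ is the all-one matrix. Fix $\varepsilon>0$ with $B-\varepsilon X>0$. Operator concavity gives $\log(B-tX)\le\log B$ for $0\le t\le\varepsilon$. Thus the convex corners generated by $\{B\}$ and by $\{B,B-\varepsilon X\}$ are different, while they have the same function $D^{\mathrm{Um}}(\cdot\|\mathcal C)$.

## IV. Monotone barycentric Rényi divergences

### A. The representation theorem

Given $Q_\alpha^q$ and $D^{q_0}$, consider the largest second generator for which (3) does not exceed $Q_\alpha^q$:
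$$
(\alpha-1)D^{q_1}(\tau\|\sigma):=\inf_{C\ge0}\big\{\alpha D^{q_0}(\tau\|C)+Q_\alpha^q(C\|\sigma)\big\}-\operatorname{Tr}\tau.\tag{11}
$$
In the language of optimal transport [20], this is a $c$-transform with cost $\alpha D^{q_0}$. Theorem III.10 shows that it can be inverted.

**Theorem IV.1.** Let $D_\alpha^q$ be a monotone quantum Rényi $\alpha$-divergence such that $Q_\alpha^q$ is jointly convex. The following are equivalent.

(i) $D_\alpha^q=D_\alpha^{\mathrm b,\mathbf q}$ for some $D^{q_0},D^{q_1}\in\mathcal R$.

(ii) $Q_\alpha^q$ is increasing in its first argument.

(iii) For every support-local and lower semi-continuous $D^{q_0}\in\mathcal R$, formula (11) defines a $D^{q_1}\in\mathcal R$, and $D_\alpha^q=D_\alpha^{\mathrm b,\mathbf q}$.

**Proof.** The implication (iii)$\Rightarrow$(i) follows by taking $D^{q_0}=D^{\max}$, and (i)$\Rightarrow$(ii) is Lemma III.1(ii). Assume (ii), and let $D^{q_0}$ be as in (iii).

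We first show that $D^{q_1}\in\mathcal R$. It is monotone, because $\Phi(C)$ can be used in the infimum for $(\Phi(\tau),\Phi(\sigma))$. Hence it is also invariant under isometries. If $\tau$ and $\sigma$ are diagonal, then pinching shows that $C$ may be taken diagonal. The infimum splits into scalar problems, and
$$
\inf_{c\ge0}\{\alpha t\log(t/c)+c^\alpha s^{1-\alpha}\}-t=(\alpha-1)\,t\log(t/s),
$$
with the usual conventions when $t$ or $s$ vanishes. So $D^{q_1}$ has the classical values. It therefore lies between $D^{\mathrm{meas}}$ and $D^{\max}$, which gives non-negativity and the support condition. The scaling law for $(t\tau,s\sigma)$ follows by substituting $t^{1/\alpha}s^pC$ for $C$. Finally, $D^{q_1}$ is jointly convex, being a partial infimum of a jointly convex function.

Substituting (11) into (3) gives
$$
Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)=\sup_{\tau^0\le\rho^0}\ \inf_{C\ge0}\big\{Q_\alpha^q(C\|\sigma)+\alpha D^{q_0}(\tau\|C)-\alpha D^{q_0}(\tau\|\rho)\big\}.\tag{12}
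$$
The choice $C=\rho$ shows that $Q_\alpha^{\mathrm b,\mathbf q}\le Q_\alpha^q$.

For the converse we may assume that $\sigma$ is invertible. Put $N(C):=Q_\alpha^q(C\|\sigma)^{1/\alpha}$. This function is increasing and positively homogeneous. It is finite, since every $C$ is dominated by a multiple of $\sigma$. Monotonicity under the trace gives $N(C)\ge(\operatorname{Tr}C)(\operatorname{Tr}\sigma)^{-p}$. The set $\mathcal C:=\{C\ge0:N(C)\le1\}$ is convex, so $N$ is subadditive. Consequently $|N(C)-N(C')|\le\|C-C'\|_\infty N(I)$. Thus $\mathcal C$ is a compact convex corner, and $D_\infty^*(\rho\|\mathcal C)=\log N(\rho)$.

By Theorem III.10 and the scaling law, there is an $\omega\in\mathcal S(\rho^0\mathcal H)$ with
$$
D^{q_0}(\omega\|C)-D^{q_0}(\omega\|\rho)\ge\log N(\rho)-\log N(C)\qquad\text{for all }C\ne0.
$$
Take $\tau=t\omega$ with $t:=Q_\alpha^q(\rho\|\sigma)$. The expression in braces in (12) is $+\infty$ for $C=0$. For $C\ne0$ it is at least $x+t\log(t/x)\ge t$, where $x:=Q_\alpha^q(C\|\sigma)$. Hence $Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)\ge t$. $\square$

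**Corollary IV.2.** For every $\alpha>1$, the divergences $D_\alpha^{\mathrm{meas}}$, $D_\alpha^*$ and $D_\alpha^\#$ are barycentric with generators in $\mathcal R$. The first generator can be $D^{\max}$, or $D^{\mathrm{Um},\#_\gamma}$ with any $\gamma\in(0,1)$.

**Proof.** Condition (ii) of Theorem IV.1 is immediate from the three definitions. $\square$

**Remark IV.3.** Optimizing over the normalization of $C$ in (11) gives, for states $\omega$,
$$
D^{q_1}(\omega\|\sigma)=\frac1p\inf\{D^{q_0}(\omega\|C):\ Q_\alpha^q(C\|\sigma)\le1\}.
$$
With $\gamma=1/\alpha$, the second generators of $D_\alpha^*$ and $D_\alpha^\#$ are therefore, respectively,
$$
\frac1{1-\gamma}\inf_{\xi\in\mathcal S(\mathcal H)}D^{q_0}\big(\omega\,\big\|\,\sigma^{\frac{1-\gamma}2}\xi^\gamma\sigma^{\frac{1-\gamma}2}\big)
\qquad\text{and}\qquad
\frac1{1-\gamma}\inf_{\xi\in\mathcal S(\mathcal H)}D^{q_0}(\omega\|\sigma\#_\gamma\xi).
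$$
Setting $\xi=\omega$ in the second expression gives the $\gamma$-weighted geometric relative entropy of [1]. The Fawzi–Fawzi divergence thus results from combining the two constructions of [1], with one additional minimization.

### B. Necessary conditions for monotonicity

In the next theorem, $Q_\alpha^{\mathrm b,\mathbf q}$ is not assumed to be jointly convex or to have the classical values. Part (ii) uses the standard pinching argument [21, 22].

**Theorem IV.4.** Let $D^{q_0},D^{q_1}\in\mathcal R$, and assume that $D_\alpha^{\mathrm b,\mathbf q}$ is monotone.

(i) $D_\alpha^{\mathrm b,\mathbf q}$ is a quantum Rényi $\alpha$-divergence, and $D_\alpha^{\mathrm{meas}}\le D_\alpha^{\mathrm b,\mathbf q}\le D_\alpha^\#$.

(ii) $\overline D_\alpha^{\mathrm b,\mathbf q}=D_\alpha^*$. In particular, $D_\alpha^{\mathrm b,\mathbf q}$ is additive if and only if it equals $D_\alpha^*$.

(iii) $D^{q_0}\ne D^{q_1}$. Moreover, no pair in $\mathcal R$ with second member $D^{q_1}$ generates a monotone divergence of another order in $(1,+\infty)$.

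(iv) If $D^{q_0}$ is additive, then it is support-local.

**Proof.** Let $\sigma$ be invertible.

(i) Use $D^{q_1}\le D^{\max}$, and apply Lemma III.3 to $D^{\max}$ with $(A,B)=(\sigma,I)$. This gives
$$
D^{q_1}(\omega\|\sigma)\le-H(\omega)+\sum_i\lambda_i(\omega)\log\lambda_i(\sigma^{-1}).
$$
By (4) and (1), it follows that $Q_\alpha^{\mathrm b,\mathbf q}(I\|\sigma)\le\operatorname{Tr}\sigma^{1-\alpha}$.

Next let $\rho=\operatorname{diag}(k_i)$ and $\sigma=\operatorname{diag}(s_i)$, where the $k_i$ are positive integers. This pair is the image of $(\oplus_iI_{k_i},\oplus_i(s_i/k_i)I_{k_i})$ under a channel. Monotonicity and the previous bound give $Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)\le\sum_ik_i^\alpha s_i^{1-\alpha}$. A general diagonal $\rho$ can be approximated from above by diagonal matrices with positive rational entries. By scaling and Lemma III.1(ii), $Q_\alpha^{\mathrm b,\mathbf q}\le Q_\alpha$ on all commuting pairs, so equality holds there. Monotonicity now gives $Q_\alpha^{\mathrm{meas}}\le Q_\alpha^{\mathrm b,\mathbf q}$.

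For the upper bound, suppose that $\rho\le C:=\sigma\#_{1/\alpha}A$. Let $\sum_jc_jE_j$ be the spectral decomposition of $\sigma^{-1/2}C\sigma^{-1/2}=(\sigma^{-1/2}A\sigma^{-1/2})^{1/\alpha}$. Matsumoto's reverse test $j\mapsto\sigma^{1/2}E_j\sigma^{1/2}/\operatorname{Tr}\sigma E_j$ [14] maps the classical pair $\big((c_j\operatorname{Tr}\sigma E_j)_j,(\operatorname{Tr}\sigma E_j)_j\big)$ to $(C,\sigma)$. Therefore
$$
Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)\le Q_\alpha^{\mathrm b,\mathbf q}(C\|\sigma)\le\sum_jc_j^\alpha\operatorname{Tr}\sigma E_j=\operatorname{Tr}A.
$$

(ii) Let $\mathcal P$ be the pinching by the spectral projections of $\sigma$, and let $v(\sigma)$ be their number. Then $\rho\le v(\sigma)\mathcal P(\rho)$ [21]. Both $Q_\alpha^{\mathrm b,\mathbf q}$ and $Q_\alpha^*$ are monotone and increasing in the first argument. Their values at $(\rho,\sigma)$ thus lie between $Q_\alpha(\mathcal P(\rho)\|\sigma)$ and $v(\sigma)^\alpha Q_\alpha(\mathcal P(\rho)\|\sigma)$. Hence
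$$
\big|\log Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)-\log Q_\alpha^*(\rho\|\sigma)\big|\le\alpha\log v(\sigma).\tag{13}
$$
The assertion follows, since $v(\sigma^{\otimes n})\le(n+1)^d$ and $D_\alpha^*$ is additive.

(iii) If $\rho$ is a pure state $\psi$, the only state allowed in (4) is $\psi$ itself. Thus (13) yields
$$
\big|pD^{q_1}(\psi\|\sigma)-\log\langle\psi,\sigma^{-p}\psi\rangle\big|\le\log d.\tag{14}
$$
By (i), $Q_\alpha^{\mathrm b,\mathbf q}(\sigma\|\sigma^{1/p})=d$. Inserting $\omega=\psi$ into (4) for this pair, and then using (14), gives
$$
D^{q_0}(\psi\|\sigma)\ge pD^{q_1}(\psi\|\sigma^{1/p})-\tfrac1\alpha\log d\ge\log\langle\psi,\sigma^{-1}\psi\rangle-2\log d.\tag{15}
$$
For $0<a<p$, take $\sigma_t=\operatorname{diag}(1,e^{-t})$ and $\psi_t=(\sqrt{1-e^{-at}},e^{-at/2})$. By (14) and (15),
$$
\lim_{t\to+\infty}\frac1tD^{q_1}(\psi_t\|\sigma_t)=1-\frac ap<1-a\le\liminf_{t\to+\infty}\frac1tD^{q_0}(\psi_t\|\sigma_t).
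$$
Hence the generators differ. The first limit, for small $a$, shows that $D^{q_1}$ determines $p$.

(iv) Apply (15) to $\psi^{\otimes n}$ and the restriction of $\sigma^{\otimes n}$ to the symmetric subspace, whose dimension is polynomial in $n$. By additivity and Lemma III.2,
$$
nD^{q_0}(\psi\|\sigma)\ge n\log\langle\psi,\sigma^{-1}\psi\rangle-O(\log n).
$$
Together with $D^{q_0}\le D^{\max}$, this verifies the condition of Lemma III.7. $\square$

Both bounds in (i) are attained, by Corollary IV.2. By (ii), the Petz-type and the maximal Rényi divergences of order $\alpha\in(1,2]$ are not barycentric with generators in $\mathcal R$. We also obtain a characterization of the possible first generators.

**Corollary IV.5.** For a lower semi-continuous $D^{q_0}\in\mathcal A$ and any $\alpha>1$, the following are equivalent.

(i) $D_\alpha^{\mathrm b,\mathbf q}$ is monotone for some $D^{q_1}\in\mathcal R$.

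(ii) $D_\alpha^{\mathrm b,\mathbf q}=D_\alpha^*$ for some $D^{q_1}\in\mathcal R$.

(iii) $D^{q_0}$ agrees with $D^{\max}$ whenever its first argument is a pure state.

**Proof.** Combine Theorem IV.4(iv), Lemma III.7 and Theorem IV.1. $\square$

In particular, $D^{\mathrm{Um}}$ cannot serve as the first generator, while $D^{\mathrm{Um},\#_\gamma}$ can for arbitrarily small $\gamma>0$.

### C. More than one negative weight

Let $P(0)=\alpha$ and $P(1),\dots,P(m)<0$ be weights summing to one. The multi-variate barycentric quantity of [1] is given by
$$
\log Q_P^{\mathrm b,\mathbf q}(W)=-\inf_{\omega\in\mathcal S(W_0^0\mathcal H)}\sum_xP(x)D^{q_x}(\omega\|W_x).
$$
Its classical counterpart $\operatorname{Tr}\prod_xW_x^{P(x)}$ is monotone. However, Theorem IV.1 has no analogue for $m\ge2$.

**Proposition IV.6.** If $m\ge2$ and all $D^{q_x}\in\mathcal R$, then $Q_P^{\mathrm b,\mathbf q}$ is not a monotone extension of its classical counterpart.

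**Proof.** Assume that it is. On $\mathbb C^2$, let $W_0$ be the pure state $\psi=(1,1)/\sqrt2$. For $u,v\in\mathbb R$, define $W_1$ and $W_2$ by
$$
W_1^{P(1)}=\operatorname{diag}(e^u,e^{-u}),\qquad W_2^{P(2)}=\operatorname{diag}(e^v,e^{-v}),
$$
and let $W_x=I$ for $x>2$. The diagonal pinching of $W_0$ is $I/2$, and $W_0\le I$. Monotonicity and the argument of Lemma III.1(ii) give
$$
2^{1-\alpha}\cosh(u+v)\le Q_P^{\mathrm b,\mathbf q}(W)\le2\cosh(u+v).
$$
On the other hand, only $\omega=\psi$ is allowed in the infimum, so $\log Q_P^{\mathrm b,\mathbf q}(W)=f_1(u)+f_2(v)$ for some functions $f_1,f_2$. Its values at $(u,0)$ and $(0,-u)$ therefore have the same sum as its values at $(u,-u)$ and $(0,0)$. The first sum is $2|u|+O(1)$ and the second is $O(1)$, a contradiction. $\square$

## V. Additive generators

### A. Reduction to the classical Rényi divergence

**Theorem V.1.** For $D^{q_0},D^{q_1}\in\mathcal A$, the following are equivalent.

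(i) $D_\alpha^{\mathrm b,\mathbf q}$ is a quantum Rényi $\alpha$-divergence.

(ii) $D^{q_1}\le(D^{q_0})^{[p]}$.

(iii) $D_\alpha^{\mathrm b,\mathbf q}\le D_\alpha^*$.

**Proof.** We may assume that $\sigma$ is invertible.

(i)$\Rightarrow$(ii). The operator $\rho_n:=\sigma^{\otimes n}\#_{1-p}Z_n$ commutes with $\sigma^{\otimes n}$, and $Q_\alpha(\rho_n\|\sigma^{\otimes n})=\operatorname{Tr}Z_n$. Inserting $\omega^{\otimes n}$ into (4) gives
$$
(\alpha-1)nD^{q_1}(\omega\|\sigma)\le\alpha D^{q_0}(\omega^{\otimes n}\|\rho_n)+\log\operatorname{Tr}Z_n.
$$
Divide by $n$, and use (6) and (S3).

(ii)$\Rightarrow$(iii). Substituting (ii) into (4) gives
$$
\log Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)\le\sup_{\omega\in\mathcal S(\rho^0\mathcal H)}\big\{H(\omega)+\alpha\big[D^{q_0}(\omega\|\sigma^p)-D^{q_0}(\omega\|\rho)\big]\big\}.\tag{16}
$$
For invertible $\rho$, Lemma III.3 and (1) bound the right-hand side by $\log\sum_i\lambda_i(\sigma^{-p}\rho)^\alpha=\log Q_\alpha^*(\rho\|\sigma)$. For singular $\rho$, apply this to $\rho+\varepsilon I$, use Lemma III.1(ii), and let $\varepsilon\searrow0$.

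(iii)$\Rightarrow$(i). On commuting pairs, $Q_\alpha\le Q_\alpha^{\mathrm b,\mathbf q}\le Q_\alpha^*=Q_\alpha$. $\square$

**Corollary V.2.** (i) Fix any $\alpha>1$. The Umegaki relative entropy is the only $D\in\mathcal A$ such that
$$
D(\omega\|\sigma)\le\frac\alpha{\alpha-1}D(\omega\|\rho)+D_\alpha(\rho\|\sigma)\tag{17}
$$
for all states $\omega$ and all commuting states $\rho,\sigma$. Equivalently, it is the only $D\in\mathcal A$ for which $(D,D)$ generates a quantum Rényi $\alpha$-divergence.

(ii) A pair $D^{q_0},D^{q_1}\in\mathcal A$ generates a quantum Rényi $\alpha$-divergence for every $\alpha>1$ if and only if $D^{q_1}=D^{\mathrm{Um}}$.

**Proof.** By (4) and Theorem V.1, both conditions in (i) are equivalent to $D\le D^{[p]}$. This holds for $D^{\mathrm{Um}}$. Conversely, iterating it gives $D\le D^{[p^k]}$ for every $k$. Proposition III.5 then yields $D\le D^{\mathrm{Um}}$, and hence $D=D^{\mathrm{Um}}$.

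For (ii), note that $(D^{q_0})^{[p]}\ge D^{\mathrm{Um}}$ for every $p$, and that $(D^{q_0})^{[p]}\to D^{\mathrm{Um}}$ as $\alpha\searrow1$. $\square$

Earlier characterizations of $D^{\mathrm{Um}}$ among the additive monotone relative entropies use asymptotic continuity [23], or continuity and superadditivity [24]. Corollary V.2(i) requires only (17), at a single order.

### B. Failure of data processing

The following extends [5, Lemma 3.17] from the Umegaki relative entropy to all pairs of additive generators.

**Theorem V.3.** If $D^{q_0},D^{q_1}\in\mathcal A$, then $D_\alpha^{\mathrm b,\mathbf q}$ is not monotone for any $\alpha\in(1,+\infty)$.

**Proof.** Assume that it is monotone, and write $D:=D^{q_0}$. By Theorems IV.4(i) and V.1, the bound (16) holds. Let $h$ be the binary entropy, and fix $m\in(0,1)$ and $\delta\in(0,1/2)$ such that
$$
h(\delta)+\alpha\log(1+m)<\log2.
$$
For small $\varepsilon>0$, let
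$$
A:=\begin{pmatrix}1&0\\0&\varepsilon^2\end{pmatrix},\qquad\rho:=\begin{pmatrix}1&m\varepsilon\\m\varepsilon&\varepsilon^2\end{pmatrix},\qquad\sigma:=A^{1/p}.
$$
Monotonicity under the diagonal pinching gives $Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)\ge Q_\alpha(A\|\sigma)=2$. We show that for small $\varepsilon$, the function
$$
F(\omega):=H(\omega)+\alpha[D(\omega\|A)-D(\omega\|\rho)]
$$
has supremum less than $\log2$. This contradicts (16).

If $\lambda_2(\omega)\le\delta$, then $\rho\le(1+m)A$ gives $F(\omega)\le h(\delta)+\alpha\log(1+m)$.

Now let $\omega\ge\delta I$. All the following estimates are uniform in such $\omega$ as $\varepsilon\searrow0$. We have $\rho=UBU^*$ with a rotation $U=I+O(\varepsilon)$ and
$$
B=\operatorname{diag}\big(b,\ \varepsilon^2(1-m^2)/b\big),\qquad b=1+O(\varepsilon^2).
$$
The state $\omega':=U^*\omega U$ satisfies $\omega'\ge\delta I$ and $\omega-\omega'=O(\varepsilon)$. Hence $\omega=(1-\eta)\omega'+\eta\xi$ for a state $\xi$ and some $\eta=O(\varepsilon)$. By convexity and Lemma III.1(i),
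$$
D(\omega\|B)\le D(\omega'\|B)+O\big(\varepsilon\log(1/\varepsilon)\big)=D(\omega\|\rho)+o(1).
$$
Lemma III.3 and (1) therefore give
$$
F(\omega)\le\log\operatorname{Tr}(A^{-1}B)^\alpha+o(1)=\log\big(1+(1-m^2)^\alpha\big)+o(1),
$$
which stays bounded away from $\log2$ for small $\varepsilon$. $\square$

### C. Regularization

**Theorem V.4.** Let $D\in\mathcal A$ be support-local, and let $r,s\in(0,1]$ satisfy $s\ge pr$. Put
$$
D^{q_0}:=D^{[r]},\qquad D^{q_1}:=D^{[s]},\qquad a:=\frac{\alpha-1}s,\qquad c:=\frac\alpha r-a\ge0.
$$
For invertible states $\rho,\sigma$,
$$
\overline D_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)=\frac1{\alpha-1}\min_{\theta\in[0,1]}\log\Big(\big\|(\rho^{r/2}\sigma^{-s}\rho^{r/2})^a\big\|_{1/\theta}\ \big\|\rho^{rc}\big\|_{1/(1-\theta)}\Big),\tag{18}
$$
where the norms are Schatten norms.

**Proof.** Write $A:=\sigma^s$, $B:=\rho^r$, $M:=B^{1/2}A^{-1}B^{1/2}$ and $K(\omega\|\cdot):=D(\omega\|\cdot)+H(\omega)$. Then (4) reads
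$$
\log Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)=\sup_\omega\big\{H(\omega)+a[K(\omega\|A)-K(\omega\|B)]-cK(\omega\|B)\big\}.\tag{19}
$$
We first prove the single-copy bounds
$$
2^{-(a+c)}\max_{1\le k\le d}k\,\lambda_k(M)^a\lambda_k(B)^c\ \le\ Q_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)\ \le\ \sum_k\lambda_k(M)^a\lambda_k(B)^c.\tag{20}
$$
For the upper bound, note that $K(\omega\|I)=0$. Apply Lemma III.3 to the pairs $(A,B)$ and $(I,B)$, and then use (1).

For the lower bound, fix $k$. Let $F_M,F_B:\mathbb C^k\to\mathcal H$ be isometries onto the spans of the first $k$ eigenvectors of $M$ and of $B$, respectively. By the singular value decomposition, we can choose them so that $\Gamma:=F_M^*F_B$ is diagonal with non-negative entries. Then $F:=(F_M+F_B)(2I+2\Gamma)^{-1/2}$ is an isometry, and
$$
F^*F_MF_M^*F=F^*F_BF_B^*F=\tfrac12(I+\Gamma)\ge\tfrac12I.
$$
Hence $F^*MF\ge\frac12\lambda_k(M)I$ and $F^*BF\ge\frac12\lambda_k(B)I$.

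Consider the isometry $J:=B^{1/2}F(F^*BF)^{-1/2}$ and the state $\omega:=JJ^*/k$. By (7),
$$
kK(\omega\|B)=-\log\det F^*BF,\qquad k[K(\omega\|A)-K(\omega\|B)]=\log\det F^*MF.
$$
Substituting this $\omega$ into (19) proves the lower bound in (20).

Now apply (20) to $(\rho^{\otimes n},\sigma^{\otimes n})$. By Hölder's inequality and the multiplicativity of the Schatten norms, the upper bound is at most $\big(\|M^a\|_{1/\theta}\|B^c\|_{1/(1-\theta)}\big)^n$ for every $\theta$.

In the lower bound, take two $n$-types $u,w$ on $\{1,\dots,d\}$, and let $k$ be the size of the smaller of their type classes. Then
$$
k\ge\frac{e^{n\min\{H(u),H(w)\}}}{(n+1)^{d}},\qquad\lambda_k(M^{\otimes n})\ge\prod_i\lambda_i(M)^{nu_i},\qquad\lambda_k(B^{\otimes n})\ge\prod_i\lambda_i(B)^{nw_i}.
$$
Every probability vector is a limit of $n$-types. So $\liminf_n\frac1n\log Q_\alpha^{\mathrm b,\mathbf q}(\rho^{\otimes n}\|\sigma^{\otimes n})$ is at least
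$$
\max_{u,w}\min_{\theta\in[0,1]}\Big\{\theta H(u)+(1-\theta)H(w)+\sum_iu_i\log\lambda_i(M)^a+\sum_iw_i\log\lambda_i(B)^c\Big\}.
$$
The objective is continuous, concave in $(u,w)$, and affine in $\theta$. By the minimax theorem we may exchange the maximum and the minimum, and (1) then gives (18). $\square$

**Corollary V.5.** Let $D$ be $D^{\max}$, or $D^{\mathrm{Um},\#_\gamma}$ with $\gamma\in(0,1)$, and let $\rho,\sigma$ be invertible states.

(i) For $z\in[\alpha,+\infty)$, the additive and monotone relative entropies $D^{q_0}=D^{[\alpha/z]}$ and $D^{q_1}=D^{[(\alpha-1)/z]}$ generate a quantum Rényi $\alpha$-divergence, and
$$
\overline D_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)=D_{\alpha,z}(\rho\|\sigma).
$$

(ii) For $D^{q_0}=D^{q_1}=D$,
$$
\overline D_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)=\frac1{\alpha-1}\min_{\theta\in[0,1]}\log\Big(\big\|(\rho^{1/2}\sigma^{-1}\rho^{1/2})^{\alpha-1}\big\|_{1/\theta}\,\|\rho\|_{1/(1-\theta)}\Big).
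$$

**Proof.** In (i) we have $D^{q_1}=(D^{q_0})^{[p]}$, so Theorem V.1 applies. Here $c=0$ and $a=z$, and Hölder's inequality shows that the minimum in (18) is attained at $\theta=1$. Part (ii) is the case $r=s=1$ of Theorem V.4. $\square$

## VI. Conclusion and outlook

For $\alpha<1$, monotone generators always give a monotone barycentric Rényi divergence, and its regularization on invertible inputs is the log-Euclidean one [1, 4]. We have shown that for $\alpha>1$ and generators in $\mathcal R$, monotonicity is possible but restrictive, and it forces the regularization to be the sandwiched divergence. The sandwiched divergence itself is barycentric. The lower semi-continuous elements of $\mathcal A$ that can serve as its first generator are exactly those that are maximal on pure states.

Three questions remain open. First, we do not know whether a monotone $Q_\alpha^{\mathrm b,\mathbf q}$ is automatically jointly convex. If it is, Theorem IV.1 describes all monotone examples. Second, Corollary IV.2 allows an additive first generator, and Theorem V.3 excludes two additive generators. We have not decided whether the second generator can be additive when the first is not. Third, Theorem V.4 covers a two-parameter family of pairs for each support-local $D\in\mathcal A$. The characterization in [3] may make it possible to compute the regularization for every pair in $\mathcal A$.

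## Appendix A: Proof of Lemma III.2

We first show that $D\in\mathcal A$ is decreasing in its second argument. Let $\sigma,X\ge0$ be non-zero, and put $c:=\operatorname{Tr}X/\operatorname{Tr}\sigma$. Tensoring $(\omega,\sigma)$ with the classical pair $((1,0),(1,c))$ does not change the value of $D$. Apply the channel that reads and discards the classical bit, keeps the system on the first value, and prepares $X/\operatorname{Tr}X$ on the second. This gives $D(\omega\|\sigma+X)\le D(\omega\|\sigma)$.

By scaling, block additivity amounts to the identity
$$
D(\omega\|\sigma)=D(u\|v)+\sum_iu_iD(\omega_i\|\sigma_i)\tag{21}
$$
for $\omega=\oplus_iu_i\omega_i$ and $\sigma=\oplus_iv_i\sigma_i$, with states $\omega_i,\sigma_i$ and probability vectors $u,v$. Both sides are infinite unless $\omega^0\le\sigma^0$. In that case we drop the blocks with $v_i=0$, set $\omega_i:=\sigma_i$ when $u_i=0$, and choose $L\ge0$ with $\omega_i\le e^L\sigma_i$ for all $i$.

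By the law of large numbers, there are non-negative integers $m_i^-\le nu_i\le m_i^+$ with $m_i^\pm/n\to u_i$ and the following property. The set $T_n$ of index sequences of length $n$ in which every $i$ occurs between $m_i^-$ and $m_i^+$ times satisfies $u^{\otimes n}(T_n)\to1$. Put
$$
\Omega_\pm:=\bigotimes_i\omega_i^{\otimes m_i^\pm},\qquad\Sigma_\pm:=\bigotimes_i\sigma_i^{\otimes m_i^\pm},\qquad
v_\pm(x):=\begin{cases}v^{\otimes n}(x),&x\in T_n,\\e^{\mp nL}v^{\otimes n}(x),&x\notin T_n.\end{cases}
$$
By additivity, $\frac1nD(u^{\otimes n}\otimes\Omega_\pm\|v_\pm\otimes\Sigma_\pm)$ converges to the right-hand side of (21) for both signs.

Consider the channel that reads the classical register $x$ and acts as follows. If $x\in T_n$, it places one of the supplied systems of kind $x_j$ in position $j$ for each $j$, and discards the rest. Otherwise it prepares $\omega_{x_1}\otimes\dots\otimes\omega_{x_n}$. It maps $u^{\otimes n}\otimes\Omega_+$ to $\omega^{\otimes n}$, and maps $v_+\otimes\Sigma_+$ to an operator dominated by $\sigma^{\otimes n}$. This proves the inequality $\le$ in (21).

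Conversely, consider the channel that measures and records the block sequence $x$. If $x\in T_n$, it keeps $m_i^-$ systems of each kind $i$. Otherwise it prepares $\Omega_-$. It maps $\omega^{\otimes n}$ to $u^{\otimes n}\otimes\Omega_-$. Since $\Omega_-\le e^{nL}\Sigma_-$, it maps $\sigma^{\otimes n}$ to an operator dominated by $v_-\otimes\Sigma_-$. This proves the inequality $\ge$ in (21).

Finally, block additivity, homogeneity and monotonicity under the partial trace imply joint convexity. $\square$
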